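# Weak-to-strong learning with adversarial bandits using a single potential

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the theorem of Busa-Fekete and Kégl that AdaBoost.MH is still a boosting algorithm when the bandit algorithm Exp3.P decides which subset of base classifiers to search. The original proof rests on the high-probability regret bound of Exp3.P. We start instead from the observation that uniform exploration keeps each exponential weight update below an additive update. Consequently, the exponential loss times a fixed power of the total arm weight is almost non-increasing on every run. The weight of the good arm grows, so the loss must fall. The argument needs no variance sum over the arms, no best arm in hindsight, and no union bound. The algorithm, its parameters, and all constants of the theorem are unchanged.

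## 1. Introduction

AdaBoost (Freund & Schapire, 1997) spends most of its time searching for base classifiers, and a natural way to speed it up is to search only some of them in each iteration. LazyBoost (Escudero et al., 2000) picks the subset at random, whereas (Busa-Fekete & Kégl, 2009) let a stochastic multi-armed bandit (MAB) pick it. By moving to the adversarial MAB algorithm Exp3.P, (Busa-Fekete & Kégl, 2010) obtained a weak-to-strong-learning theorem: if one subset always supplies a classifier with edge at least $\rho$, then with high probability the training error vanishes after a number of iterations logarithmic in the sample size.

Their proof is a reduction to Theorem 6.3 of (Auer et al., 2002), the regret bound of Exp3.P, which carries most of the difficulty. The simplest complete route we know of replaces the proof of that bound by the later analysis of (Bubeck & Cesa-Bianchi, 2012, Chapter 3). That analysis expands the total weight to second order, bounds the resulting variance sum by the largest estimated cumulative reward, and absorbs it into the first-order term. It then applies a confidence bound to all arms at once. The clean high-probability analysis of (Neu, 2015) concerns a different algorithm, Exp3-IX, so it does not give the theorem.

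In this paper we prove the theorem directly. A one-line inequality shows that the total weight of the bandit can grow essentially only as fast as the loss of the booster shrinks. It then remains to follow the weight of a single arm. Beyond elementary algebra, we use only $1+u\le e^u$ and Markov's inequality. Remark 1 identifies the ingredients that come from earlier work.

Section 2 recalls AdaBoost.MH and proves the two standard facts we need about it. Section 3 describes the bandit and then states and proves the theorem. Section 4 compares the argument with the earlier route.

## 2. AdaBoost.MH

Let $\mathbf x_1,\dots,\mathbf x_n$ be training points with classes $\ell_i\in\{1,\dots,K\}$, where $K\ge2$. The labels and the multi-class initial weights are

$$
\big(y_{i,\ell},\,w^{(1)}_{i,\ell}\big)=\begin{cases}\big(+1,\ \frac1{2n}\big)&\text{if }\ell=\ell_i,\\[2pt] \big(-1,\ \frac1{2n(K-1)}\big)&\text{otherwise.}\end{cases}\tag{1}
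$$

In iteration $t$ of discrete AdaBoost.MH (Schapire & Singer, 1999), a base learner returns a classifier $\mathbf h^{(t)}$ with values in $\{\pm1\}^K$. Its *edge* and its coefficient are

$$
\gamma^{(t)}=\sum_{i,\ell}w^{(t)}_{i,\ell}\,h^{(t)}_\ell(\mathbf x_i)\,y_{i,\ell},\qquad \alpha^{(t)}=\frac12\log\frac{1+\gamma^{(t)}}{1-\gamma^{(t)}}.
$$

Starting from $\mathbf f^{(0)}=0$, the algorithm sets

$$
\mathbf f^{(t)}=\mathbf f^{(t-1)}+\alpha^{(t)}\mathbf h^{(t)},\qquad w^{(t+1)}_{i,\ell}=\frac{w^{(t)}_{i,\ell}\exp\big(-\alpha^{(t)}h^{(t)}_\ell(\mathbf x_i)y_{i,\ell}\big)}{Z^{(t)}},\tag{2}
$$

where $Z^{(t)}$ makes the weights sum to one. The *training error* $R(\mathbf f)$ counts the points for which $f_\ell(\mathbf x_i)\ge f_{\ell_i}(\mathbf x_i)$ for some $\ell\ne\ell_i$, so ties count as mistakes. The *exponential loss* is

$$
R_{\mathrm e}(\mathbf f)=\sum_{i,\ell}w^{(1)}_{i,\ell}\exp\big(-f_\ell(\mathbf x_i)y_{i,\ell}\big).
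$$

The pairs $(i,\ell)$ on which a base classifier is right have total weight $(1+\gamma)/2$, so $Z=\frac{1+\gamma}2e^{-\alpha}+\frac{1-\gamma}2e^{\alpha}=\sqrt{1-\gamma^2}$. Unrolling (2) and summing over $(i,\ell)$ gives the first fact:

$$
R_{\mathrm e}\big(\mathbf f^{(t)}\big)=\prod_{s=1}^t\sqrt{1-(\gamma^{(s)})^2}.\tag{3}
$$

If $f_\ell(\mathbf x_i)\ge f_{\ell_i}(\mathbf x_i)$ with $\ell\ne\ell_i$, then the two corresponding terms of $R_{\mathrm e}$ satisfy

$$
\frac{e^{-f_{\ell_i}(\mathbf x_i)}}{2n}+\frac{e^{f_\ell(\mathbf x_i)}}{2n(K-1)}\ge\frac1{n\sqrt{K-1}},
$$

because $u+v\ge2\sqrt{uv}$. This gives the second fact:

$$
R_{\mathrm e}(\mathbf f)<\frac1{n\sqrt{K-1}}\quad\Longrightarrow\quad R(\mathbf f)=0.\tag{4}
$$

## 3. Bounding the training error without bounding the regret

Section 3.1 specifies the combined algorithm, and Section 3.2 gives the theorem and its proof.

### 3.1. Selecting subsets using Exp3.P

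The base classifier set $\mathcal H$ is divided into possibly overlapping subsets $\mathcal H_1,\dots,\mathcal H_M$, one for each arm. Figure 1 shows the algorithm of (Busa-Fekete & Kégl, 2010).

> **AdaBoost.MH.Exp3.P**$(\eta,\lambda,T)$
>
> Set $\omega^{(1)}_j=1/M$ for all $j$. For $t=1,\dots,T$:
>
> 1. Set $\Omega^{(t)}=\sum_j\omega^{(t)}_j$ and $p^{(t)}_j=(1-\lambda)\,\omega^{(t)}_j/\Omega^{(t)}+\lambda/M$.
> 2. Draw an arm $j^{(t)}$ from $\mathbf p^{(t)}$.
> 3. Run the base learner on $\mathcal H_{j^{(t)}}$ and perform the update (2).
> 4. Set the reward $r^{(t)}=\min\big(1,-\log\sqrt{1-(\gamma^{(t)})^2}\big)$.
> 5. For all $j$, set $\displaystyle\omega^{(t+1)}_j=\omega^{(t)}_j\exp\bigg(\frac{\lambda}{3M}\cdot\frac{r^{(t)}\,\mathbb I\{j=j^{(t)}\}+\eta/\sqrt{MT}}{p^{(t)}_j}\bigg)$.

*Figure 1.* The combined algorithm. The original starts all arm weights at a different common value, which has no effect on the probabilities $\mathbf p^{(t)}$.

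By (3) and $-\log(1-u)\ge u$, the rewards satisfy

$$
R_{\mathrm e}\big(\mathbf f^{(t)}\big)\le e^{-r^{(t)}}R_{\mathrm e}\big(\mathbf f^{(t-1)}\big),\qquad \tfrac12(\gamma^{(t)})^2\le r^{(t)}\le1.\tag{5}
$$

If an edge equals $1$, the base classifier is perfect and boosting stops with zero error. We cover this case by setting $R_{\mathrm e}=0$ and $\gamma=r=1$ from then on, which preserves (5).

### 3.2. The weak-to-strong-learning result

**Theorem 1** (Busa-Fekete & Kégl, 2010). *Let $\rho,\delta\in(0,1)$. Assume that for some index $j^\dagger$, the base learner run on $\mathcal H_{j^\dagger}$ achieves an edge of at least $\rho$ under every weighting of the training data. Let $C=\sqrt{32M}+\sqrt{27M\log M}+16$, and let $T$ be any integer with*

$$
T\ge\max\left(\log^2\frac M\delta,\ \Big(\frac{4C}{\rho^2}\Big)^4,\ \frac{4\log\big(n\sqrt{K-1}\big)}{\rho^2}\right).\tag{6}
$$

*Then* AdaBoost.MH.Exp3.P *with parameters*

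$$
\lambda=\min\left(\frac35,\ 2\sqrt{\frac35\,\frac{M\log M}T}\right),\qquad\eta=2\sqrt{\log\frac{MT}\delta}\tag{7}
$$

*achieves $R\big(\mathbf f^{(T)}\big)=0$ with probability at least $1-\delta$.*

*Proof.* Put $\varepsilon=\rho^2/2$. By (5), the reward is at least $\varepsilon$ whenever $j^\dagger$ is drawn. By (4) and the third term of (6), it suffices to show that

$$
\log R_{\mathrm e}\big(\mathbf f^{(T)}\big)<-\varepsilon T/2\tag{8}
$$

with probability at least $1-\delta$. For $M=1$ this is immediate from (5), so let $M\ge2$ and write

$$
a=\frac\lambda{3M},\qquad c=\frac{1-\lambda}a,\qquad\beta=\frac\eta{\sqrt{MT}}.
$$

Within one iteration we drop the index $t$ and mark updated values by a prime. Lines 1 and 5 of Figure 1 then read

$$
p_j=\frac{ac\,\omega_j}\Omega+3a,\qquad\omega'_j=\omega_j\,e^{ag_j/p_j},\qquad\text{where }g_j=r\,\mathbb I\{j=j^{(t)}\}+\beta.
$$

The first two steps need only $0<\lambda<1$ and $0<\beta\le2$. The bound on $\beta$ is checked in (12).

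*Step 1: the potential $R_{\mathrm e}\,\Omega^c$ barely grows.* Since $g_j\le3$, we have $p_j-ag_j\ge ac\,\omega_j/\Omega>0$. The inequality $e^u\le1/(1-u)$ for $u<1$ therefore gives

$$
\omega'_j\ \le\ \omega_j+\frac{\omega_j\,ag_j}{p_j-ag_j}\ \le\ \omega_j+\frac{\Omega\,g_j}c.\tag{9}
$$

Summing over $j$ yields $\Omega'\le\Omega\big(1+(r+M\beta)/c\big)$. Thus $\Omega^c$ is multiplied by at most $e^{r+M\beta}$, while by (5) the loss is multiplied by at most $e^{-r}$. Both start at $1$, so on every run

$$
R_{\mathrm e}\big(\mathbf f^{(T)}\big)\,\big(\Omega^{(T+1)}\big)^c\le e^{M\beta T}.\tag{10}
$$

*Step 2: the good arm gains weight.* Let $p=p_{j^\dagger}$ and $X=g_{j^\dagger}/p$. Given the earlier iterations, $j^\dagger$ is drawn with probability $p$, and then $g_{j^\dagger}\ge\varepsilon+\beta$. Otherwise $g_{j^\dagger}=\beta$. Since $e^{-u}\le1/(1+u)\le1-u+u^2$ for $u\ge0$, and $\varepsilon\le1$,

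$$
\mathbb E\big[e^{-\beta X}\mid\text{past}\big]\le e^{-\beta^2/p}\big(1-p+pe^{-\beta\varepsilon/p}\big)\le e^{-\beta^2/p}\Big(1-\beta\varepsilon+\frac{\beta^2}p\Big)\le e^{-\beta\varepsilon}.
$$

Hence $S=\sum_{t=1}^TX^{(t)}$ satisfies $\mathbb E\,e^{-\beta S}\le e^{-\beta\varepsilon T}$. By Markov's inequality, $S\ge\varepsilon T-\log(1/\delta)/\beta$ with probability at least $1-\delta$. On this event, inserting $\Omega^{(T+1)}\ge\omega^{(T+1)}_{j^\dagger}=e^{aS}/M$ into (10) gives

$$
\begin{aligned}
\log R_{\mathrm e}\big(\mathbf f^{(T)}\big)&\le-(1-\lambda)S+M\beta T+c\log M\\
&\le-\varepsilon T+\lambda\varepsilon T+\frac{\log(1/\delta)}\beta+M\beta T+\frac{3M\log M}\lambda.
\end{aligned}\tag{11}
$$

*Step 3: substituting the parameters.* Let $b=M\beta=2\sqrt{M\log(MT/\delta)/T}$. The first term of (6) and $\log T\le\sqrt T$ give $\log(MT/\delta)\le2\sqrt T$. The second term gives $T^{-1/4}\le\varepsilon/(2C)$. Also $C>7\sqrt{2M}$, because $27\log2>18$. Therefore

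$$
\lambda\le b\le\sqrt{8M}\,T^{-1/4}<\varepsilon/7.\tag{12}
$$

In particular $\beta\le2$, and $\lambda$ equals the second argument of the minimum in (7). The last four terms of (11) now satisfy

$$
\lambda\varepsilon T\le\frac{bT}2,\qquad\frac{\log(1/\delta)}\beta\le\frac{\eta^2}{4\beta}=\frac{bT}4,\qquad M\beta T=bT,\qquad\frac{3M\log M}\lambda=\frac{5\lambda T}4\le\frac{5bT}4.
$$

Their sum is at most $3bT<3\varepsilon T/7$, which proves (8). $\square$

**Remark 1** Comparing one weight with the total weight is the classical method for exponential weights (Littlestone & Warmuth, 1994; Freund & Schapire, 1997), and the facts in Section 2 are due to (Schapire & Singer, 1999). The moment estimate in Step 2 is Lemma 3.1 of (Bubeck & Cesa-Bianchi, 2012), specialized to one arm with a constant lower bound on its reward. It descends from (Auer et al., 2002) and (Cesa-Bianchi & Lugosi, 2006).

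Our contribution is Step 1, namely the coordinatewise bound (9) and the resulting potential (10). We have not seen (9) elsewhere, but it has relatives. The first analysis of Exp3 (Auer et al., 1995) linearizes the update through the convexity bound for Hedge. The idea that uniform mixing can pay for the second-order term of an expansion appears, to our recollection, in (Audibert & Bubeck, 2010). A rational bound on the logarithm, matched to a shifted denominator, drives the concentration lemma of (Neu, 2015).

**Remark 2** The proof needs the first two terms of (6) only to ensure $b<\varepsilon/6$. They can therefore be replaced by the single condition

$$
T>\frac{576\,M\log(MT/\delta)}{\rho^4}.
$$

Up to logarithmic factors, this is of order $M/\rho^4$ instead of $M^2/\rho^8$. A condition of the same order can also be extracted from the regret bound, so the shorter argument loses nothing in rate.

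**Remark 3** The original statement takes $T$ equal to the maximum in (6), without rounding. If that real number is used in the parameters and only $\lfloor T\rfloor$ iterations are run, the right-hand side of (11) increases by at most $\varepsilon$. Step 3 has $\varepsilon T/14>\varepsilon$ to spare, so the conclusion still holds. The factor $\sqrt{K-1}$ in the statement corresponds to the initialization (1). With uniform initial weights, the threshold in (4) becomes $2/(nK)$, and the same proof applies with $nK/2$ in place of $n\sqrt{K-1}$.

## 4. Discussion and Conclusions

We have proved the weak-to-strong-learning theorem for AdaBoost.MH.Exp3.P from the definition of the algorithm, with its original constants. The saving comes from how the exploration term $\lambda/M$ is used. The standard analyses of Exp3.P use it to keep the exponent small enough for a quadratic expansion, and must then control the quadratic terms of all the arms over all the iterations. In (9) it cancels the nonlinearity at once, so those terms never arise.

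The observed reward then cancels against the decrease of the exponential loss. As a result, we never need to define the regret, the best arm in hindsight, or the rewards of subsets that were not searched. What is left of the bandit analysis is one deterministic inequality and one application of Markov's inequality to a single arm.
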